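# Multilevel $K$-Beam Minimax: Optimal Query Complexity without Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

The $K$-beam method of Hamm and Noh solves convex–nonconcave minimax problems by tracking several candidate maximizers. Its convergence theorem assumes that the tracking succeeds, and does not bound the cost of tracking. We give multilevel $K$-beam algorithms that need no such assumption. When the objective is Lipschitz in a $D$-dimensional maximization variable, an $\epsilon$-optimal point is found with $O(\epsilon^{-2}+\epsilon^{-D})$ queries, whatever the dimension of the minimization variable. The best earlier dimension-free bound known to us is $\tilde O(\epsilon^{-2}+\epsilon^{-D-2/3})$. More generally, for smoothness of any order $\alpha>0$, the randomized query complexity is $\Theta(\epsilon^{-2}+\epsilon^{-D/\alpha})$, with no logarithmic gap. Under the Lipschitz assumptions of Hamm and Noh, a deterministic algorithm attains the optimal order for every $D\ne2$.

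## 1. Introduction

Robust learning, worst-case design and uniform approximation lead to problems of the form
$$\phi^*=\min_{u\in\mathcal U}\phi(u),\qquad \phi(u)=\max_{v\in\mathcal V}f(u,v),$$
where $\mathcal U\subset\mathbb R^d$, $\mathcal V\subset\mathbb R^D$, and $f$ is convex in $u$ but need not be concave in $v$. We call $u$ an $\epsilon$-solution if $\phi(u)-\phi^*\le\epsilon$.

The inner maximizer can jump as $u$ moves. Hamm and Noh (2018) therefore keep $K$ candidates, called beams, update them by gradient ascent, and descend in $u$ against the best ones. Their main result, Theorem 7, states that the best value of $\phi$ along the iterates tends to $\phi^*$. It assumes that the local maxima are finite in number, that every global maximum is close to a beam, and that every beam is close to a local maximum. The required closeness depends on the gap between global and non-global maximum values.

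This tracking hypothesis can fail. Take $f(u,v)=\beta(v)(u-\frac12)^2$, where $\beta\ge0$ is a smooth bump whose support misses the initial beams. All the gradients seen by the algorithm vanish, so it never moves. An unconditional theorem thus requires a different max step. One can maximize globally at each iteration, but for Lipschitz $f$ this multiplies $\epsilon^{-2}$ iterations by $\epsilon^{-D}$ queries.

In this paper we show that the two costs can be added instead of multiplied. The table lists query bounds independent of $d$, for $f$ Lipschitz in both variables.

| Method | Additional hypothesis | Queries |
|---|---|---|
| Hamm and Noh (2018) | successful tracking; $\nabla_uf$ Lipschitz in $v$ | not bounded |
| Gladin et al. (2026) | none | $\tilde O(\epsilon^{-D-2})$ |
| Asi et al. (2021) on a grid | none | $\tilde O(\epsilon^{-2}+\epsilon^{-D-2/3})$ |
| Carmon et al. (2024) on a grid | $\nabla_uf$ Lipschitz in $u$ | $\tilde O(\epsilon^{-2}+\epsilon^{-D-1/3})$ |
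| Theorem 5 (deterministic) | $\nabla_uf$ Lipschitz in $v$; $D\neq2$ | $O(\epsilon^{-2}+\epsilon^{-D})$ |
| **Theorem 9** (randomized) | none | $O(\epsilon^{-2}+\epsilon^{-D})$ |
| Theorem 10 (lower bound) | | $\Omega(\epsilon^{-2}+\epsilon^{-D})$ |

Theorem 9 is the main result, and it covers every order of smoothness in $v$. For Lipschitz $f$ and $D\ge2$, it solves the whole minimax problem for a constant times the worst-case cost of evaluating $\phi$ to accuracy $\epsilon$ at a single point.

Sec. 2 reviews earlier work and Sec. 3 fixes notation. The algorithms are given in Sec. 4 and analyzed in Sec. 5, and Sec. 6 concludes. The proofs are in the Appendix.

## 2. Related work

A classical approach replaces $\mathcal V$ by a grid. Royset and Pee (2012) study how to divide a computing budget between the grid size and the number of iterations. Wei et al. (2018) and Gladin et al. (2026) draw a fresh sample of candidates at every iteration. The bound in the table is Corollary 1 of the latter paper. Cutting-plane methods need $O(d\log(1/\epsilon))$ global maximizations, which can be preferable for small $d$. Our concern is bounds independent of $d$.

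For the maximum of $n$ convex Lipschitz functions, Carmon et al. (2021) and Asi et al. (2021) reduce the cost to $\tilde O(n\epsilon^{-2/3}+\epsilon^{-2})$. Carmon et al. (2024) obtain $\tilde O(n\epsilon^{-1/3}+\epsilon^{-2})$ for smooth functions. The terms linear in $n$ are optimal up to logarithms (Carmon et al., 2021), so further progress must use the regularity in $v$ for more than choosing a grid.

Our algorithms borrow several ideas. Doing fine computations rarely and coarse ones often is the multilevel principle (Heinrich, 2001). Alg. 1 resembles a kinetic tournament (Basch et al., 1999), and its analysis uses an earlier iterate as a comparator, as in Shamir and Zhang (2013). Alg. 2 follows the sampled primal–dual scheme of Grigoriadis and Khachiyan (1995) and Clarkson et al. (2012). It uses an inverse-power potential (Audibert and Bubeck, 2009), a moving barrier (Batson et al., 2012), a threshold variable (Rockafellar and Uryasev, 2000), and a binary decomposition of time (Bentley and Saxe, 1980). Sampling from weights maintained approximately at several scales also appears in Carmon et al. (2024). Our lower bounds adapt standard constructions (Nemirovski and Yudin, 1983; Diakonikolas and Guzmán, 2020). The contribution here is the matching upper bounds.

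## 3. Backgrounds

Throughout, $\mathcal U$ is compact and convex with diameter at most $B$, and $\mathcal V\subseteq[0,1]^D$ is compact. Both are nonempty. A *query* at $(u,v)\in\mathcal U\times\mathcal V$ returns $f(u,v)$ and a gradient or subgradient $\nabla_uf(u,v)$ of norm at most $L$. In the lower bounds it also returns $\nabla_vf(u,v)$. We write $u^*$ for a minimizer of $\phi$, $\Pi$ for Euclidean projection, and $x_+=\max(x,0)$.

**Definition.** A *level-$k$ cell* is a nonempty intersection of $\mathcal V$ with one of the $2^{kD}$ closed dyadic subcubes of $[0,1]^D$ of side $2^{-k}$. Cells are indexed by their cubes and form a tree with root $\mathcal V$. For a cell $C$, let $\phi_C(u)=\max_{v\in C}f(u,v)$.

**Definition.** A *$\delta$-scan of $C$ at $u$* returns a point $v\in C$ with $f(u,v)\ge\phi_C(u)-\delta$. It also determines $\phi_{C'}(u)$ within $\delta$ for $C'=C$ and for every descendant $C'$ of $C$.

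**Definition.** Let the number of iterations $N$ be a power of two. For $M=2^j\le N$, let $\mathcal B(M)$ be the partition of $\{1,\dots,N\}$ into $M$ intervals of equal length. These are the *blocks of depth $j$*. The binary expansion of $t$ gives a partition $\mathcal D(t)$ of $\{1,\dots,t\}$ into blocks of distinct depths, with $\mathcal D(0)=\emptyset$.

We use the standard inequality for projected descent.

**Lemma 1** (Zinkevich, 2003). *Let $u_{t+1}=\Pi_{\mathcal U}(u_t-\rho g_t)$, where $u_1\in\mathcal U$ and the $g_t$ are arbitrary vectors of norm at most $L$. For all $w\in\mathcal U$,*
$$\|u_{t+1}-w\|^2\le\|u_t-w\|^2-2\rho\langle g_t,u_t-w\rangle+\rho^2L^2 .$$
*In particular, $\rho=B/(L\sqrt N)$ gives $\sum_{t=1}^N\langle g_t,u_t-w\rangle\le LB\sqrt N$.*

## 4. Algorithm

### 4.1 Details of the deterministic algorithm

Alg. 1 keeps the subgradient min step of the $K$-beam method and arranges the beams in a tournament. Each cell $C$ of level at most $J$ holds one beam $v^C\in C$. A winner in a small cell goes out of date slowly, so it is refreshed less often.

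> **Algorithm 1: Tournament $K$-beam descent**
>
> Input: $J$, powers of two $N=M_0\ge M_1\ge\dots\ge M_J\ge1$, $\delta$, $\rho$, $u_1$.
>
> For $t=1,\dots,N$:
>
> 1. *Max step.* For $k=J,J-1,\dots,0$, if $t$ begins a block of $\mathcal B(M_k)$, refresh every level-$k$ cell $C$:
>    - if $k=J$, obtain $v^C$ from a $\delta$-scan of $C$ at $u_t$;
>    - if $k<J$, let $v^C$ maximize $f(u_t,\cdot)$ among the beams of the children of $C$.
> 2. *Min step.* Set $v_t=v^{\mathcal V}$ and $u_{t+1}=\Pi_{\mathcal U}(u_t-\rho\nabla_uf(u_t,v_t))$.
>
> Output: $\bar u=\frac1N\sum_{t=1}^Nu_t$.

### 4.2 Details of the randomized algorithm

Alg. 2 treats each of the $K$ level-$J$ cells as a beam. It maintains a threshold $\lambda$ and favors cells that have exceeded the threshold in the past. For $z=(u,\lambda)$, define the *excess*
$$x_C(z)=(\phi_C(u)-\lambda-\epsilon)_+ ,$$
which is convex in $z$. Let $\bar z_I=(\bar u_I,\bar\lambda_I)$ be the average of the iterates $z_t=(u_t,\lambda_t)$ over a block $I$. Define
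$$E_t(C)=\sum_{I\in\mathcal D(t)}|I|\,x_C(\bar z_I),\qquad G_t(C)=\max_{0\le s\le t}E_s(C). \tag{1}$$

The algorithm only estimates $G_t(C)$. Each cell has an integer *rank*, initially $0$. Given $\tau\in(0,1)$, two kinds of scans are made.

- **Global scans.** When a block $I$ of depth $j$ is completed, $\mathcal V$ is scanned at $\bar u_I$ with accuracy $\delta_j=\frac12(1-2^{-\tau})\,2^{(1-\tau)j}\epsilon$.
- **Local scans.** A cell of rank $i$ is scanned with accuracy $2^{-i-1}\epsilon$ at $\bar u_I$, for each completed block $I$ of depth less than $i/\tau$. This includes blocks completed before the cell reached rank $i$. Each scan is made once per cell, rank and block.

The estimate $\hat G_t(C)$ is (1) with the scanned values in place of $\phi_C(\bar u_I)$. It uses the local scans of the current rank where they exist, and the global scans otherwise.

> **Algorithm 2: Barrier $K$-beam descent**
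>
> Input: $\epsilon,J,N,\tau,p,\kappa,u_1$.
>
> Estimate $\phi(u_1)$ by $\hat\phi$ using an $\epsilon$-scan. Set $\Lambda=[\hat\phi-2LB,\hat\phi+LB]$, $\lambda_1=\hat\phi$, and $b_0=a=\epsilon N$.
>
> For $t=1,\dots,N$:
>
> 1. *Refinement.* For each level-$J$ cell $C$, raise its rank $i$ one unit at a time, if needed, until
> $$\hat\gamma(C):=b_{t-1}-\hat G_{t-1}(C)\ge2\cdot2^{-i}a .$$
> 2. *Max step.* Draw $C_t$ with probability proportional to $\hat\gamma(C)^{-p-1}$. Obtain $v_t$ from an $\epsilon$-scan of $C_t$ at $u_t$. Set $y_t=(f(u_t,v_t)-\lambda_t)_+$ and $b_t=b_{t-1}+\kappa y_t$.
> 3. *Min step.* With $\mathbf 1_t$ the indicator of $y_t>0$, set
> $$u_{t+1}=\Pi_{\mathcal U}\Big(u_t-\tfrac{B}{L\sqrt N}\mathbf 1_t\nabla_uf(u_t,v_t)\Big),\qquad \lambda_{t+1}=\Pi_\Lambda\Big(\lambda_t-\tfrac{3LB}{\sqrt N}\big(\tfrac1{2\kappa}-\mathbf 1_t\big)\Big).$$
> 4. Make the scans for the blocks that end at $t$.
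>
> Output: $\bar u=\frac1N\sum_{t=1}^Nu_t$.

Three features make the algorithm cheap.

- By convexity, one scan at a block average can stand in for scans at all the iterates of the block.
- Short blocks carry little weight in (1), so they are scanned coarsely. Only the few long blocks need fine scans.
- A cell needs extra accuracy only when $G_t(C)$ approaches the barrier $b_t$. Few cells ever do, which avoids logarithmic factors.

## 5. Analysis

**Assumptions.**

- **(A1)** $f(\cdot,v)$ is convex for each $v$, and $\|\nabla_uf\|\le L$.
- **(A2)** There are $\alpha,l>0$ such that, for every $u\in\mathcal U$ and $v_0\in\mathcal V$, some polynomial $P$ of degree less than $\alpha$ satisfies $|f(u,v)-P(v)|\le l\|v-v_0\|^\alpha$ for all $v\in\mathcal V$.
- **(A3)** $\nabla_uf(u,v)$ is $r$-Lipschitz in $v$ for each $u$.

We assume (A1) and (A2) throughout, and (A3) only where stated. Implied constants depend only on $D$, $\alpha$ and the exponent $\sigma$ of Sec. 5.2, unless we say otherwise.

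*Remark on the assumptions.* For $\alpha=1$, (A2) says that $f$ is $l$-Lipschitz in $v$. Then (A1)–(A3) are the convexity and Lipschitz conditions used by Hamm and Noh. (Their displayed assumption asks for convexity of $\phi$, while their accompanying remark and their Lemma 1 take $f$ convex in $u$, as we do.) For convex $\mathcal V$, a Lipschitz $\nabla_vf$ gives $\alpha=2$. We assume nothing about the number of local maxima, the gaps between their values, or the initial beams.

The cost of a scan follows from piecewise polynomial interpolation.

**Lemma 2.** *A $\delta$-scan of a level-$k$ cell can be made deterministically with $O\big(1+(l2^{-k\alpha}/\delta)^{D/\alpha}\big)$ queries.*

### 5.1 Deterministic max step

In Alg. 1, let $\xi_t=\phi(u_t)-f(u_t,v_t)$ be the tracking error, and let $\Delta_I$ be the diameter of $\{u_t:t\in I\}$. The tracking error is controlled by the movement of the iterates.

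**Lemma 3.** *Assume (A3), and let $I_k(t)$ be the block of $\mathcal B(M_k)$ that contains $t$. Then*
$$\xi_t\le\delta+r\sqrt D\sum_{k=1}^J2^{-k}\Delta_{I_k(t)} .$$

Conversely, the movement is controlled by the tracking error, at all time scales.

**Lemma 4.** *Let $Q=B^2+\sum_{t=1}^N(2\rho\xi_t+\rho^2L^2)$. For every power of two $M\le N$,*
$$2\rho\sum_{t=1}^N(\phi(u_t)-\phi^*)\le Q,\qquad \sum_{I\in\mathcal B(M)}\Delta_I^2\le12Q .$$

Together, the two lemmas remove the need for a tracking hypothesis.

**Theorem 5.** *Assume (A1)–(A3). Put*
$$\omega=r\sqrt D\sum_{k=1}^J2^{-k}M_k^{-1/2},\qquad \rho=\frac{B}{\sqrt{N(L^2+24N\omega^2)}}.$$
*Then Alg. 1 satisfies*
$$\frac1N\sum_{t=1}^N\phi(u_t)-\phi^*\le2\delta+\frac{2LB}{\sqrt N}+10B\omega. \tag{2}$$
*Let $\alpha=1$, regard $L,B,l,r$ as constants, and let $K=2^{JD}$ with $2^J\le1/\epsilon$. For suitable $\delta$ and $(M_k)$, Alg. 1 stores at most $2K$ beams and finds an $\epsilon$-solution with*
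$$O\big(\epsilon^{-2}+\epsilon^{-D-2}K^{-2/D}\big)$$
*queries if $D\ne2$. If $D=2$, the first term is multiplied by $(J+1)^3$.*

More beams therefore lower the bound on the total number of queries. The largest admissible $J$ gives $O(\epsilon^{-2}+\epsilon^{-D})$ for $D\ne2$. Running the algorithm successively with $\epsilon=\frac12,\frac14,\dots$ gives $\min_{s\le t}\phi(u_s)\to\phi^*$ for every $D$. This is the conclusion of Hamm and Noh's theorem, now without its tracking, finiteness and gap hypotheses.

### 5.2 Randomized max step

We now drop (A3). Let $0<\epsilon\le LB$, since otherwise every point is an $\epsilon$-solution. Fix $\sigma>1$ with $\sigma\ge D/\alpha$, and set
$$\tau=\frac{\sigma-1}{2\sigma},\qquad p=\sigma+\frac1\tau+2,\qquad\kappa=4\cdot3^{p+1}.$$
Let $J\ge0$ be the least integer with $l2^{-J\alpha}\le\epsilon$. The number of level-$J$ cells is then $K=O(1+(l/\epsilon)^\sigma)$. Let $N$ be the least power of two with
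$$N\ge K+\big(8(p+1)\kappa LB/\epsilon\big)^2. \tag{3}$$

The first lemma bounds the growth of $G_t$ and the error of its estimate.

**Lemma 6.** *For every level-$J$ cell $C$, we have $0\le G_t(C)-G_{t-1}(C)\le x_C(z_t)$. If $C$ has rank $i$, then $|\hat G_t(C)-G_t(C)|\le2^{-i}a$.*

Define the distance to the barrier and the potential by
$$\gamma_t(C)=b_t-G_t(C),\qquad\Psi_t=\frac1K\sum_C\Big(\frac a{\gamma_t(C)}\Big)^p .$$
Because the excess is nonnegative, the sampling probabilities need only be correct up to a constant factor to keep the potential bounded.

**Lemma 7.** *With probability at least $2/3$, Alg. 2 completes all $N$ iterations, with $\gamma_t(C)>0$ and $\Psi_t\le3$ for all $C$ and all $0\le t\le N$.*

The min step then bounds both the error and the total movement of the barrier.

**Lemma 8.** *On the event of Lemma 7, $\phi(\bar u)-\phi^*\le3\epsilon$ and $b_N\le4a$.*

The bound on $b_N$ limits the number of cells that ever reach a high rank, which gives the main theorem.

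**Theorem 9.** *Assume (A1) and (A2). Let $0<\epsilon\le LB$, $\sigma>1$ and $\sigma\ge D/\alpha$. With probability at least $2/3$, Alg. 2 returns a $3\epsilon$-solution after*
$$O\Big(\big(LB/\epsilon\big)^2+\big(l/\epsilon\big)^\sigma\Big)$$
*queries. The implied constant depends only on $D,\alpha,\sigma$. In particular, for fixed $L,B,l$, the choice $\sigma=\max(2,D/\alpha)$ gives $O(\epsilon^{-2}+\epsilon^{-D/\alpha})$ for every $D\ge1$ and $\alpha>0$.*

Stopping and returning $u_1$ when this budget is exhausted makes the query bound hold on every run. To reach confidence $1-\eta$, make $\lceil\log_3(1/\eta)\rceil$ independent runs and compare their outputs by $\epsilon$-scans of $\mathcal V$. The selected output is a $5\epsilon$-solution with probability at least $1-\eta$.

### 5.3 Optimality

**Theorem 10.** *Let $\mathcal V=[0,1]^D$ and let $\mathcal U$ be the ball of diameter $B$ centered at $0$. There is $c=c(D,\alpha)>0$ with the following property. Suppose $\epsilon\le c\min(LB,l,rB)$ and $d$ is large enough in terms of $LB/\epsilon$. If a randomized algorithm finds an $\epsilon$-solution with probability at least $2/3$ for every continuously differentiable $f$ satisfying (A1)–(A3), then its worst-case number of queries is at least*
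$$c\Big((LB/\epsilon)^2+(l/\epsilon)^{D/\alpha}\Big).$$
*The bound $c(l/\epsilon)^{D/\alpha}$ holds for every $d\ge1$.*

The dimension-free randomized complexity is therefore $\Theta(\epsilon^{-2}+\epsilon^{-D/\alpha})$, with or without (A3). When $D>\alpha$, taking $\sigma=D/\alpha$ shows that the dependence on $L$, $B$ and $l$ is also optimal.

## 6. Conclusions

With a multilevel max step, $K$-beam descent converges without a tracking hypothesis, and its query cost is that of one convex minimization plus one global maximization. This order is optimal. The bounds count queries rather than arithmetic operations, and we have not optimized the constants. Theorem 10 shows that large $D$ requires further structure. We leave open whether deterministic algorithms attain the optimal order in the cases not covered by Theorem 5, including $D=2$.

## Appendix: Proofs

By (A2), $f(u,\cdot)$ is continuous, so all maxima over cells are attained. By (A1), each $\phi_C$ is convex and $L$-Lipschitz.

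### Proof of Lemma 2

Let $m_0$ be the dimension of the space of polynomials of degree less than $\alpha$ in $D$ variables. Let $X$ be a cell of level $k'$, and let $P_1,\dots,P_m$, with $m\le m_0$, be a basis for the restrictions of these polynomials to $X$.

Choose Fekete points $w_1,\dots,w_m\in X$, that is, points maximizing $|\det(P_i(w_j))|$. The maximum is positive by linear independence. By Cramer's rule, the associated Lagrange functions are bounded by $1$ on $X$, so interpolation at these points has operator norm at most $m_0$.

By (A2), $f(u,\cdot)$ is within $l(\sqrt D2^{-k'})^\alpha$ of a polynomial of degree less than $\alpha$ on $X$. Its interpolant $P_X$ therefore satisfies
$$\max_{v\in X}|f(u,v)-P_X(v)|\le(1+m_0)\,l\,(\sqrt D2^{-k'})^\alpha .$$

Take the least $k'\ge k$ for which the right side is at most $\delta/2$, and interpolate on all level-$k'$ cells $X$ in the subtree of the given cell $C$. This takes at most $m_02^{(k'-k)D}$ queries, which is of the claimed order. Estimate $\phi_{C'}(u)$ by the maximum of $P_X(v)$ over these $X$ and $v\in X\cap C'$. The error is at most $\delta/2$. For $C'=C$, a maximizing $v$ satisfies $f(u,v)\ge\phi_C(u)-\delta$. ∎

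### Proof of Lemma 3

Let $v,v'$ lie in a level-$k$ cell $C$. Integrating (A3) along segments of $\mathcal U$ shows that $f(\cdot,v')-f(\cdot,v)$ is $r\sqrt D2^{-k}$-Lipschitz. Maximizing over $v'$ shows the same for $\phi_C-f(\cdot,v)$.

Fix $t$, and let $t_k$ be the first element of $I_k(t)$. The partitions are nested, so $t_J\le\dots\le t_0=t$. For the beams held after the max step of iteration $t$, put
$$h_k=\max_{C\text{ of level }k}\big[\phi_C(u_{t_k})-f(u_{t_k},v^C)\big].$$
Then $h_J\le\delta$ and $h_0=\xi_t$.

The level-$k$ beams have not changed since their refresh at time $t_k$, so they are the beams that were compared at time $t_{k-1}$. Each cell is the union of its children. Hence
$$h_{k-1}\le\max_{C\text{ of level }k}\big[\phi_C(u_{t_{k-1}})-f(u_{t_{k-1}},v^C)\big]\le h_k+r\sqrt D2^{-k}\|u_{t_{k-1}}-u_{t_k}\| .$$
Both $t_{k-1}$ and $t_k$ lie in $I_k(t)$. Summing over $k$ proves the claim. ∎

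### Proof of Lemma 4

For every $w\in\mathcal U$,
$$\phi(w)\ge f(w,v_t)\ge\phi(u_t)-\xi_t+\langle\nabla_uf(u_t,v_t),w-u_t\rangle .$$
With $c_t=2\rho\xi_t+\rho^2L^2\ge0$, Lemma 1 gives
$$\|u_{t+1}-w\|^2\le\|u_t-w\|^2+2\rho(\phi(w)-\phi(u_t))+c_t. \tag{4}$$
Summing (4) with $w=u^*$ proves the first claim.

Let $I\in\mathcal B(M)$ have a preceding block $I^-$, and let $s\in I^-$ minimize $\phi(u_s)$. For $t\in I$, sum (4) over the indices $s,\dots,t-1$ with $w=u_s$. The terms $\phi(u_s)-\phi(u_i)$ are nonpositive for $i\in I^-$, and are at most $\phi(u_s)-\phi^*$ for $i\in I$. Since $|I|=|I^-|$, the choice of $s$ gives
$$\|u_t-u_s\|^2\le2\rho\sum_{i\in I^-}(\phi(u_i)-\phi^*)+\sum_{i\in I^-\cup I}c_i .$$
Thus $\Delta_I^2$ is at most four times the right side. The first block has diameter at most $B$. Summing over the blocks and using the first claim,
$$\sum_I\Delta_I^2\le B^2+4\big(Q+2(Q-B^2)\big)\le12Q .\qquad∎$$

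### Proof of Theorem 5

By Lemma 4 and the Cauchy–Schwarz inequality, the mean of $\Delta_I$ over $\mathcal B(M_k)$ is at most $\sqrt{12Q/M_k}$. Lemma 3 then gives $\frac1N\sum_t\xi_t\le\delta+\omega\sqrt{12Q}$.

Put $\mathcal E=Q/(2\rho N)$, which bounds the left side of (2) by Lemma 4. Then
$$\mathcal E\le\frac{B^2}{2\rho N}+\frac{\rho L^2}2+\delta+\omega\sqrt{24\rho N\mathcal E}\le\frac{B^2}{2\rho N}+\frac{\rho L^2}2+\delta+\frac{\mathcal E}2+12\rho N\omega^2 .$$
Substituting $\rho$ gives $\mathcal E\le2\delta+2B\sqrt{L^2/N+24\omega^2}$, which implies (2). By convexity, the same bound holds for $\phi(\bar u)-\phi^*$.

For the second part, the tree has at most $\sum_{k\le J}2^{kD}\le2K$ cells. Take $\delta=\epsilon/4$ and a constant $A\ge1$. Let $M_k$ be the least power of two that is at least $A\epsilon^{-2}4^{-k}\mu_k$, where

- for $D\ne2$, $\mu_k=2^{\min(k,J-k)/2}$;
- for $D=2$, $\mu_k=(J+1)^2$ when $k<J$, and $\mu_J=1$.

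The numbers $A\epsilon^{-2}4^{-k}\mu_k$ decrease in $k$ and are at least $1$. So the schedule is admissible, and rounding costs at most a factor of two. In both cases $\sum_k\mu_k^{-1/2}\le13$. Hence $\omega\le13r\sqrt D\,\epsilon/\sqrt A$ and $N\ge A\epsilon^{-2}$. For $A$ large in terms of $L,B,r,D$, the right side of (2) is at most $\epsilon$.

By Lemma 2 and $2^J\le1/\epsilon$, the scans cost $O(M_J\epsilon^{-D})=O(\epsilon^{-D-2}4^{-J})$ queries. The comparisons and min steps cost
$$O\Big(\sum_{k\le J}M_k2^{kD}\Big)=O\Big(\epsilon^{-2}\sum_{k\le J}2^{k(D-2)}\mu_k\Big).$$
The last sum is $O(1)$ for $D=1$ and $O((J+1)^3)$ for $D=2$. For $D\ge3$ it is $O(2^{J(D-2)})=O(\epsilon^{-D}4^{-J})$. Since $4^{-J}=K^{-2/D}$, the bound follows. ∎

### Proof of Lemma 6

The last block of $\mathcal D(t)$ is the union of $\{t\}$ and some blocks of $\mathcal D(t-1)$. All other blocks of the two partitions coincide. Jensen's inequality gives $E_t(C)\le E_{t-1}(C)+x_C(z_t)$. As $x_C\ge0$, the first claim follows.

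An error in $\phi_C(\bar u_I)$ causes at most the same error in $x_C(\bar z_I)$. In any $E_s(C)$, the blocks of depth less than $i/\tau$ have total length at most $N$, so they contribute an error of at most $2^{-i-1}a$. There is at most one block of each depth, so the remaining blocks contribute at most
$$\sum_{j\ge i/\tau}N2^{-j}\delta_j=\frac a2(1-2^{-\tau})\sum_{j\ge i/\tau}2^{-\tau j}\le2^{-i-1}a .$$
Taking the maximum over $s\le t$ preserves the total error bound $2^{-i}a$. ∎

### Proof of Lemma 7

Since $\phi$ is $L$-Lipschitz and $\epsilon\le LB$, we have $\phi^*\in\Lambda$, and $f(u,v)-\lambda\le4LB$ on $\mathcal U\times\mathcal V\times\Lambda$. Together with the accuracy of the scan that produces $v_t$, this gives
$$0\le x_C(z_t)\le4LB,\qquad x_{C_t}(z_t)\le y_t\le4LB. \tag{5}$$

Initially $\gamma_0(C)=a$ and $\Psi_0=1$. Condition on the first $t-1$ iterations, which determine $z_t$. Suppose that $\Psi_{t-1}\le3$ and that all $\gamma(C):=\gamma_{t-1}(C)$ are positive.

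*The sampling distribution.* By Lemma 6, the refinement of $C$ stops at the latest when $3\cdot2^{-i}a\le\gamma(C)$. When it stops, $|\hat\gamma(C)-\gamma(C)|\le\hat\gamma(C)/2$, so
$$\tfrac23\gamma(C)\le\hat\gamma(C)\le2\gamma(C).$$
Let $\pi$ be the probability distribution proportional to $\gamma(C)^{-p-1}$. Each cell is then drawn with probability at least $3^{-p-1}\pi(C)$. By (5) and the choice of $\kappa$, the conditional expectation of $y_t$ satisfies
$$\frac\kappa2\,\mathbb E[y_t]\ge2\sum_C\pi(C)x_C(z_t). \tag{6}$$

*The change in potential.* Since $\Psi_{t-1}\le3$ and $p\ge2$, we have $\gamma(C)\ge a/\sqrt{3K}$. The arithmetic–geometric mean inequality in (3) gives $a\ge16(p+1)\kappa LB\sqrt K$. Therefore
$$4\kappa LB\le\frac{\gamma(C)}{2(p+1)}. \tag{7}$$
By Lemma 6, (5) and (7),
$$\gamma_t(C)\ge\gamma(C)-x_C(z_t)+\kappa y_t>0 .$$

Let $\psi(s)=(a/s)^p$. If $|s-\gamma(C)|\le\gamma(C)/(2(p+1))$, then $\psi'(s)/\psi'(\gamma(C))\in[\frac12,2]$. By (5) and (7), this range contains both $\gamma(C)-x_C(z_t)$ and $\gamma(C)-x_C(z_t)+\kappa y_t$. First decreasing the argument by $x_C(z_t)$ and then increasing it by $\kappa y_t$, we obtain
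$$\psi(\gamma_t(C))-\psi(\gamma(C))\le|\psi'(\gamma(C))|\Big(2x_C(z_t)-\frac\kappa2y_t\Big).$$
The factors $|\psi'(\gamma(C))|$ are proportional to $\pi(C)$. Summing over $C$ and using (6) gives $\mathbb E[\Psi_t]\le\Psi_{t-1}$ conditionally.

Thus $\Psi_t$, stopped when it first exceeds $3$, is a well-defined nonnegative supermartingale that starts at $1$. All $\gamma_t(C)$ are positive up to and including the stopping time. By Markov's inequality for the stopped process, it exceeds $3$ with probability at most $1/3$. ∎

### Proof of Lemma 8

By convexity and $f(u^*,v_t)\le\phi^*$,
$$y_t+\frac{\lambda_t-\phi^*}{2\kappa}\le\langle\mathbf 1_t\nabla_uf(u_t,v_t),u_t-u^*\rangle+\Big(\frac1{2\kappa}-\mathbf 1_t\Big)(\lambda_t-\phi^*).$$
Apply Lemma 1 on $\mathcal U$, and on $\Lambda$ with diameter $3LB$ and gradient bound $1$. The right sides then sum to at most $4LB\sqrt N$. Write $Y=\sum_ty_t$ and $\bar\lambda=\frac1N\sum_t\lambda_t$. By (3),
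$$2\kappa Y+N(\bar\lambda-\phi^*)\le8\kappa LB\sqrt N\le a. \tag{8}$$

Choose a level-$J$ cell $C$ with $\phi_C(\bar u)=\phi(\bar u)$. The partition $\mathcal D(N)$ consists of a single block, so
$$N(\phi(\bar u)-\bar\lambda-\epsilon)\le E_N(C)\le G_N(C)<b_N=a+\kappa Y .$$
Adding (8) gives $N(\phi(\bar u)-\phi^*)+\kappa Y\le3a$. Both terms on the left are nonnegative, and both claims follow. ∎

### Proof of Theorem 9

Work on the event of Lemma 7. Lemma 8 gives the accuracy, so it remains to count queries. Lemma 2 remains true with the exponent $\sigma$ in place of $D/\alpha$.

*Initial scan, max steps and min steps.* The initial scan costs $O(1+(l/\epsilon)^\sigma)$. Since $l2^{-J\alpha}\le\epsilon$, each max step costs $O(1)$, as does each min step. These steps total $O(N)$.

*Global scans.* There are $2^j$ blocks of depth $j$, and $\sigma(1-\tau)=(\sigma+1)/2$. The cost is
$$\sum_{j=0}^{\log_2N}2^j\,O\big(1+(l/\delta_j)^\sigma\big)=O\Big(N+(l/\epsilon)^\sigma\sum_{j\ge0}2^{-j(\sigma-1)/2}\Big)=O\big(N+(l/\epsilon)^\sigma\big).$$

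*Local scans.* Fix $i\ge0$ and put $\theta=2^{-i}$. By Lemma 6, a cell moves from rank $i$ to rank $i+1$ only if $\gamma_t(C)<3\theta a$ for some $t$.

Group the times $0,\dots,N$ by the value of $\lfloor b_t/(\theta a)\rfloor$. As $b_t\in[a,4a]$, there are at most $4/\theta$ groups. Let $t'$ be the last time in the group of $t$. Then $b_{t'}-b_t<\theta a$ and $G_{t'}(C)\ge G_t(C)$, so $\gamma_{t'}(C)<4\theta a$.

Because $\Psi_{t'}\le3$, at most $3K(4\theta)^p$ cells satisfy this last inequality at a given $t'$. Hence at most $12\cdot4^pK\,2^{-i(p-1)}$ cells ever reach rank $i+1$.

At that rank, a cell is scanned for $O(2^{i/\tau})$ blocks, with $O(2^{i\sigma})$ queries each. Since $\sigma+1/\tau=p-2$, all local scans together cost
$$O\Big(K\sum_{i\ge0}2^{-i(p-1)}2^{i(p-2)}\Big)=O(K).$$

Finally, $N=O(K+(LB/\epsilon)^2)$, $K=O(1+(l/\epsilon)^\sigma)$ and $LB/\epsilon\ge1$. Adding the three contributions proves the theorem. ∎

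### Proof of Theorem 10

It suffices to prove the two terms separately.

*The term $(LB/\epsilon)^2$.* Let $m=\lfloor(LB/(3\epsilon))^2\rfloor$, $\nu=m^{-3/2}/20$ and $d\ge m+2m^2/\nu^2$. Draw a uniformly random orthonormal family $e_1,\dots,e_m$ in $\mathbb R^d$. For $\|w\|\le1$ and $t\le m$, define
$$s_j(w)=\langle e_j,w\rangle-4j\nu,\qquad F_t(w)=\max_{\pi}\Big[\sum_{j\le t}\pi_js_j(w)-\frac\nu2\|\pi\|^2\Big],$$
where $\pi$ ranges over the probability vectors of length $t$. The maximizer is unique, so $F_t$ is convex and continuously differentiable, with gradient $\sum_j\pi_je_j$ of norm at most $1$. The function $f(u,v)=\frac{LB}2F_m(2u/B)$ satisfies (A1)–(A3).

Consider an algorithm that makes $m-1$ queries, and fix its random seed. In the variable $w=2u/B$, run it with its $t$-th query $w_t$ answered according to $F_t$, and call its output $w_m$. Then $w_t$ depends only on $e_1,\dots,e_{t-1}$. For $j\ge t$, rotational invariance gives $\mathbb E\langle e_j,w_t\rangle^2\le1/(d-m)$. By Markov's inequality and a union bound, with probability at least $1/2$,
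$$|\langle e_j,w_t\rangle|\le\nu\qquad\text{for all }t\le j\le m .$$

On this event, $s_j(w_t)\le s_t(w_t)-2\nu$ for $j>t$. The maximizer defining $F_m(w_t)$ gives such a $j$ zero weight, since moving weight from $j$ to $t$ would increase the objective. So all the answers agree with those of $F_m$. Moreover,
$$F_m(w_m)\ge s_m(w_m)-\nu/2\ge-6m\nu=-0.3/\sqrt m,$$
whereas $F_m(-\sum_je_j/\sqrt m)\le-1/\sqrt m$. The error in $\phi$ is at least $0.35LB/\sqrt m>\epsilon$. The average success probability is thus at most $1/2$, so at least $m$ queries are necessary.

*The term $(l/\epsilon)^{D/\alpha}$.* Let $m$ now be a positive multiple of $3$, and divide $\mathcal V$ into cubes of side $1/m$. Let $\mathcal C$ consist of the $\frac23m^D$ cubes that lie in one of the two slabs where the first coordinate is at most $1/3$ or at least $2/3$.

Fix a smooth function $\chi:\mathcal V\to[-1,1]$ equal to $-1$ on the first slab and $1$ on the second. Fix a smooth bump with values in $[0,1]$, maximum $1$, and compact support in the open unit cube. Let $\beta_C$ be its rescaling to $C\in\mathcal C$. For a unit vector $e\in\mathbb R^d$, put
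$$f_0(u,v)=8\epsilon\,\chi(v)\langle e,u\rangle/B,\qquad f_C(u,v)=f_0(u,v)+8\epsilon\,\beta_C(v).$$

These functions are affine in $u$. Their $u$-gradients have norm at most $8\epsilon/B$ and are $O(\epsilon/B)$-Lipschitz in $v$. By Taylor's theorem and rescaling, they satisfy (A2) with constant $O(\epsilon m^\alpha)$. For small $c$, we can therefore choose $m=\Theta((l/\epsilon)^{1/\alpha})$ so that (A1)–(A3) hold.

Let $s=\pm1$ be the value of $\chi$ on $C$. Since $|\langle e,u\rangle|\le B/2$, the max function of $f_C$ is
$$\phi(u)=8\epsilon\big(1+s\langle e,u\rangle/B\big),\qquad\phi^*=4\epsilon .$$
Every $\epsilon$-solution thus has $s\langle e,u\rangle<0$.

Fix the seed of an algorithm that makes $n$ queries, and run it on $f_0$. Its run on $f_C$ is identical unless a query lies in the interior of $C$, which happens for at most $n$ cubes. Its output on $f_0$ has the correct sign for at most half of the cubes. For uniformly random $C$, the success probability is therefore at most $\frac12+n/|\mathcal C|$. Success with probability $2/3$ requires $n\ge m^D/9$. ∎
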